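# Linear Convergence in Bayesian Variable Selection via a Three-Point Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the marginal likelihood over the prior precisions is a standard way to select variables in Bayesian linear regression. The loss function is not convex, yet Duan (2026) showed that, under three conditions, a difference-of-convex (DC) algorithm approaches its global minimum at a linear rate. The original proof uses convex conjugation, Bregman divergences, and separate estimates near to and far from the solution set. In this article, we prove the theorem in two short steps: a subsequence argument, and one elementary inequality evaluated at two points. The new proof never uses the first of the three conditions, so the theorem holds without it. This matters for variable selection. On a box, that condition fails whenever the gradient pushes an optimal precision against its upper bound, which is how the method discards a predictor.

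## 1 Introduction

Many Bayesian methods for variable selection give each regression coefficient its own prior precision, and let the data decide which precisions should be large. We consider the conjugate model

$$
y\mid\theta,\sigma^2\sim \mathrm N(X\theta,\sigma^2I_n),\qquad
\theta\mid\sigma^2,D\sim \mathrm N(0,\sigma^2D^{-1}),\qquad
\sigma^2\sim \operatorname{IG}(a_0,b_0),
$$

with $X\in\mathbb R^{n\times p}$, $a_0,b_0>0$ and $D=\operatorname{diag}(d_1,\dots,d_p)\succ0$. Estimating $D$ by maximum marginal likelihood tends to make $d_j$ large for irrelevant predictors, as in the relevance vector machine (Tipping, 2001).

Duan (2026) wrote the negative log-marginal likelihood as a difference of convex functions. The main result there, Theorem 2, gives conditions under which the DC algorithm shrinks the gap to the global minimum by a fixed factor at every iteration after a warm-up. Its proof, the only one we know of, adapts an argument of Yao and Jiang (2023). It passes to the conjugate of one convex component and bounds a dual Bregman divergence from below. It then compares that divergence with the gap on two separate regions, and returns to the original variables by a conjugacy identity.

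In this article, we compare both the gap and the decrease in loss directly with the squared step length. One inequality gives both comparisons, and it holds on the whole constraint set. This removes the duality, the divergences and the two regional estimates. It also removes one hypothesis.

Three lines of earlier work are relevant. First, bounding the distance to the solution set by the step length is the error-bound method of Luo and Tseng (1993); see also Drusvyatskiy and Lewis (2018). Our proof is a direct instance of their strategy, and we claim no new general principle. Second, linear rates for DC algorithms are known under Polyak–Łojasiewicz (PL) or Kurdyka–Łojasiewicz inequalities (Niu, 2022; Faust et al., 2023; Abbaszadehpeivasti et al., 2024). Those results take such an inequality as a hypothesis. Third, such inequalities can be derived from subgradient error bounds (Pan and Liu, 2018; Liao et al., 2024). Chaining the last two lines does not immediately give Duan's theorem, whose conditions concern only multipliers of bounded norm and allow non-optimal stationary points, where a PL inequality fails. We skip the intermediate PL inequality, and we invoke none of these results.

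## 2 Difference-of-convex optimization of the marginal likelihood

### 2.1 Loss function and algorithm

We work in the space of diagonal $p\times p$ matrices, with the Frobenius inner product and norm $\|\cdot\|$. Let $\mathbb D$ be the open set on which all $d_j>0$, and let $\mathcal D\subset\mathbb D$ be nonempty, compact and convex. Up to a constant, the negative log-marginal likelihood is $f=\tilde g-h$, where

$$
\tilde g(D)=-\frac12\sum_{j=1}^p\log d_j,\qquad
h(D)=-\frac12\log|X^\top X+D|-\Bigl(a_0+\frac n2\Bigr)\log\Bigl\{b_0+\frac12\mathrm{RSS}(D)\Bigr\},
$$

$$
\mathrm{RSS}(D)=y^\top y-y^\top X(X^\top X+D)^{-1}X^\top y
=\min_\theta\bigl\{\|y-X\theta\|_2^2+\theta^\top D\theta\bigr\}.
$$

Both $\tilde g$ and $h$ are smooth on $\mathbb D$. We record three properties.

- The function $h$ is convex. Indeed, $\mathrm{RSS}$ is a nonnegative minimum of affine functions of $D$, hence concave. The logarithm is increasing and concave, and the log-determinant is concave.
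- The gradient $\nabla h$ is $L$-Lipschitz on $\mathcal D$ for some $L>0$, because the Hessian is bounded on this compact convex set.
- On $\mathcal D$, the Hessian of $\tilde g$ is $\operatorname{diag}\{1/(2d_j^2)\}\succeq2\alpha I$. Here $\alpha=1/(4b^2)$, and $b$ bounds all the $d_j$ on $\mathcal D$.

From $D^{(0)}\in\mathcal D$, the DC algorithm sets $D^{(t+1)}=(D^{(t)})^+$, where

$$
D^+=\arg\min_{Z\in\mathcal D}\bigl\{\tilde g(Z)-\langle\nabla h(D),Z\rangle\bigr\}.
$$

The minimizer exists by compactness and is unique by strict convexity. Write $N_{\mathcal D}(D)=\{U:\langle U,Z-D\rangle\le0\text{ for all }Z\in\mathcal D\}$ for the normal cone. The first-order condition at $D^+$ is

$$
U(D):=\nabla h(D)-\nabla\tilde g(D^+)\in N_{\mathcal D}(D^+). \tag{1}
$$

### 2.2 Convergence to the global minimum

Let $f^\star=\min_{\mathcal D}f$, and let $\mathcal S$ be the set of minimizers, which is nonempty and compact. Fix $r>0$. Call a pair $(D,U)$ *admissible* if $D\in\mathcal D$, $U\in N_{\mathcal D}(D)$ and $\|U\|\le r$. Duan (2026) assumes the following, for some $M,m,\rho>0$.

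- **(A1)** $f(D)-f^\star\le M\operatorname{dist}(D,\mathcal S)^2$ whenever $D\in\mathcal D$ and $\operatorname{dist}(D,\mathcal S)\le\rho$.
- **(A2)** $\|\nabla f(D)+U\|\ge m\operatorname{dist}(D,\mathcal S)$ whenever $(D,U)$ is admissible and $\operatorname{dist}(D,\mathcal S)\le\rho$.
- **(A3)** $D\in\mathcal S$ whenever $(D,-\nabla f(D))$ is admissible.

We need only the last two.

**Theorem 1.** *Assume (A2) and (A3). There is a constant $\mu>0$ such that*

$$
f(D^+)-f^\star\le\frac1{1+\mu}\bigl(f(D)-f^\star\bigr)
\qquad\text{for every }D\in\mathcal D\text{ with }\|U(D)\|\le r. \tag{2}
$$

*In particular, if the DC iterates satisfy $\|\nabla\tilde g(D^{(t+1)})-\nabla h(D^{(t)})\|\le r$ for all $t\ge t_0$, then*

$$
f(D^{(t+1)})-f^\star\le\frac1{1+\mu}\bigl(f(D^{(t)})-f^\star\bigr)\qquad\text{for all }t\ge t_0.
$$

*Remark 1.* The second assertion is Theorem 2 of Duan (2026) with (A1) deleted. The contraction starts at the given $t_0$, with no further warm-up. The minimizer need not be unique, and $\mathcal D$ may have empty interior. For fixed $r$, the same $\mu$ serves all starting points and all $t_0$. The proof is in the appendix.

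### 2.3 Optima on the boundary

We now explain what is gained by deleting (A1). This subsection is not used in the proof.

Suppose (A1) holds, and take $D^\star\in\mathcal S$ and $Z\in\mathcal D$. For small $\epsilon>0$,

$$
0\le f\bigl(D^\star+\epsilon(Z-D^\star)\bigr)-f^\star\le M\epsilon^2\|Z-D^\star\|^2.
$$

Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives $\langle\nabla f(D^\star),Z-D^\star\rangle=0$. On a box $[a,b]^p$ with $0<a<b$, condition (A1) therefore forces $\nabla f(D^\star)=0$. However, the selection mechanism in Duan (2026, Theorem 1) drives $d_j$ to $b$ through a strictly negative derivative $\partial f/\partial d_j$. If this occurs at a minimizer for even one predictor, (A1) fails.

Conditions (A2) and (A3) can still hold in that situation. Take $p=1$, $X=\mathbf 1_n$, $\mathbf 1_n^\top y=0$ and $\mathcal D=[a,b]$. Then

$$
f'(d)=-\frac{n}{2d(n+d)}\le-c,\qquad c=\frac n{2b(n+b)},
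$$

so $\mathcal S=\{b\}$ and (A1) fails. For $d<b$, every $U\in N_{\mathcal D}(d)$ is nonpositive, and hence $|f'(d)+U|\ge c$. This gives (A3), and (A2) with $m=c/(b-a)$, for all $r$ and $\rho$. Theorem 1 thus covers this no-signal example, which the original statement excludes.

## 3 Discussion

The proof uses the regression model only through smoothness and the three properties in Section 2.1. These persist when convex, twice continuously differentiable functions on $\mathbb D$ are added to $\tilde g$ and $h$. The same proof therefore applies to the marginal posterior mode when the negative log-prior is a difference of two such functions and the new loss satisfies (A2) and (A3).

Condition (A3) is necessary for (2). If $(D,-\nabla f(D))$ is admissible, then $D$ solves its own subproblem, so $D^+=D$ and $\|U(D)\|\le r$. Inequality (2) then forces $D\in\mathcal S$. We have not addressed which designs and responses satisfy (A2) and (A3), and checkable criteria would be useful.

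## Appendix A: Proof of Theorem 1

**1. The step length bounds the distance to $\mathcal S$.** We claim that, for some $\kappa>0$,

$$
\operatorname{dist}(D^+,\mathcal S)\le\kappa\|D^+-D\|
\qquad\text{for every }D\in\mathcal D\text{ with }\|U(D)\|\le r. \tag{3}
$$

Otherwise, for each integer $k\ge1$ there is $D_k\in\mathcal D$ with $\|U(D_k)\|\le r$ and $\operatorname{dist}(D_k^+,\mathcal S)>k\|D_k^+-D_k\|$. Since $\mathcal D$ is compact, $\|D_k^+-D_k\|\to0$, and along a subsequence $D_k$ and $D_k^+$ have a common limit $\bar D\in\mathcal D$.

By (1), the pairs $(D_k^+,U(D_k))$ are admissible and converge along this subsequence to $(\bar D,-\nabla f(\bar D))$. The inequalities defining admissibility pass to the limit, so $\bar D\in\mathcal S$ by (A3). Hence (A2) applies for all large $k$ in the subsequence, and gives

$$
m\operatorname{dist}(D_k^+,\mathcal S)\le\|\nabla f(D_k^+)+U(D_k)\|
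=\|\nabla h(D_k)-\nabla h(D_k^+)\|\le L\|D_k^+-D_k\|.
$$

This contradicts the choice of $D_k$ once $k\ge L/m$.

**2. One inequality at two points.** Fix $D\in\mathcal D$ with $\|U(D)\|\le r$, and let $Z\in\mathcal D$. Taylor's formula for $\tilde g$ at $D^+$, combined with (1), gives the first line below. Convexity of $h$ gives the second.

$$
\begin{aligned}
\tilde g(Z)-\tilde g(D^+)&\ge\langle\nabla h(D),Z-D^+\rangle+\alpha\|Z-D^+\|^2,\\
h(Z)-h(D^+)&\le\langle\nabla h(Z),Z-D^+\rangle.
\end{aligned}
$$

Subtracting, and using that $\nabla h$ is $L$-Lipschitz, we obtain

$$
f(Z)-f(D^+)\ge\alpha\|Z-D^+\|^2-L\|Z-D\|\,\|Z-D^+\|. \tag{4}
$$

Put $s=\|D^+-D\|$. First take $Z=D$ in (4). Then take $Z$ to be a point of $\mathcal S$ nearest to $D^+$, for which (3) gives $\|Z-D^+\|\le\kappa s$ and $\|Z-D\|\le(1+\kappa)s$. The two choices yield

$$
f(D)-f(D^+)\ge\alpha s^2,\qquad f(D^+)-f^\star\le L\kappa(1+\kappa)s^2.
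$$

With $\mu=\alpha/\{L\kappa(1+\kappa)\}$, it follows that $\mu\bigl(f(D^+)-f^\star\bigr)\le f(D)-f(D^+)$, which is (2). Taking $D=D^{(t)}$ for $t\ge t_0$ proves the second assertion. $\qquad\blacksquare$

*Remark 2.* The original proof also obtains a constant from compactness: a lower bound $\delta>0$ on $\|\nabla f(D)+U\|$ over admissible pairs with $\operatorname{dist}(D,\mathcal S)\ge\rho$. In terms of it, the estimate $\|\nabla f(D^+)+U(D)\|\le Ls$ shows that (3) holds with $\kappa=L\max\{1/m,\operatorname{diam}(\mathcal D)/\delta\}$. Our $\mu$ is therefore explicit to the same extent. Its value differs from the one in the original proof, and we do not claim that it is larger.

*Remark 3.* Extending a local error bound by compactness is a standard device; see Facchinei and Pang (2003, Chapter 6) for background. The case $Z=D$ of (4) is the classical DC descent estimate (Pham Dinh and Le Thi, 1997). Gratton and Toint (2026) combine it with the unconstrained form of the residual estimate in Step 1 to give a short proof of a sublinear rate. Testing one inequality at the current point and at a minimizer is familiar from proximal gradient methods (Beck and Teboulle, 2009, Lemma 2.3; Drusvyatskiy and Lewis, 2018, Section 3). Here, taking the tangent to $h$ at the test point $Z$ makes the error term in (4) a product of two distances. That product vanishes at $Z=D$ and is $O(s^2)$ at the nearest minimizer, which is why (A1) is not needed.
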